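# Asymmetric spikes lock planar gap-junction networks with small lags exactly when the input resistance diverges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mean-field theory, a gap junction that transmits asymmetric spikes also acts as a virtual chemical synapse. We ask on which sparse networks this effect lets weakly heterogeneous cells fire at one frequency with small lags between neighbors, with a tolerance to heterogeneity independent of network size. We treat smooth, tonically firing neurons on graphs of bounded degree with comparable conductances. We assume that identical cells synchronize stably and that a spike-asymmetry coefficient is nonzero. For locked states without phase winding, we prove that a family of planar networks has this property if and only if its input resistance diverges uniformly as the leak vanishes. The locked state is then unique and locally stable. Divergent resistance is sufficient without planarity, and on any family a Liouville property is necessary. Hence every connected two-dimensional sheet locks, however irregular. In three or more dimensions, randomly deleting any positive fraction of the junctions of a large lattice destroys small-lag locking.

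---

Gap junctions help to synchronize many populations of neurons [1], and their effect depends on the waveform of the action potential [2,3]. Montbrió and Pazó [4] made this dependence explicit for quadratic integrate-and-fire (QIF) neurons with peak $V_p$ and reset $-V_r$. In their theory, electrical coupling of strength $g$ equalizes voltages and also injects a current $g\,r\ln a$, where $r$ is the firing rate and $a=V_p/V_r$. With all-to-all coupling, this "virtual chemical synapse" shifts the boundary of the synchronization region.

Real gap junctions join each cell to a few neighbors, and there the virtual synapse matters much more. At weak coupling, QIF neurons with symmetric spikes reduce to the Kuramoto model, whose interaction is odd [5]. Large lattices of such oscillators cannot lock [6]. A chemical synapse adds an even part to the interaction [5], and this changes the picture. Locked states with non-odd interactions were analyzed for chains of phase oscillators and for arrays that decompose into chains [7–9]. For random lattices, Sakaguchi, Shinomoto and Kuramoto [10] related locking to the ground state of a random Schrödinger operator through an approximate Cole–Hopf transformation. This argument, developed in [11,12] and supported by simulations, predicts locking at every size. On random networks, by contrast, entrainment by a pacemaker becomes exponentially harder with the depth of the network [13].

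These works concern phase equations on particular architectures. They leave open which property of the wiring decides the outcome.

Here we answer this question for small-lag locking on planar networks, and we give necessary conditions and sufficient conditions on all networks of bounded degree. We work with the full equations of the neurons, without averaging or a continuum limit. The deciding quantity is the input resistance of a cell in the network of junctions, and it must be *large*. The main step turns the approximate transformation of [10] into two exact inequalities, valid on every graph.

*Population model.–* A **network** is a finite connected graph of $N\ge2$ cells with symmetric conductances $c_{jk}\in\{0\}\cup[c_0,1]$, where $c_{jj}=0$ and $\sum_kc_{jk}\le1$. The number $c_0>0$ is fixed, so degrees are bounded. Write $j\sim k$ if $c_{jk}>0$, and set
$$(\Delta x)_j=\sum_kc_{jk}(x_k-x_j),\qquad Q_j(x)=\tfrac12\sum_kc_{jk}|x_k-x_j|^2 .$$
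The state $X_j$ of a cell lies in $\mathbb R^n$ or on a circle, and obeys
$$\dot X_j=F(X_j)+\eta_jI(X_j)+\sum_kc_{jk}H(X_j,X_k).\tag{1}$$
Here $F,I,H$ are smooth, $H(X,X)=0$, and the currents satisfy $|\eta_j|\le\epsilon$.

Let $\gamma$ be a $T$-periodic orbit of $F$, and put $A=DF(\gamma)$ and $B=D_2H(\gamma,\gamma)$. Brackets $\langle\cdot\rangle$ denote the average over a period. We assume the following throughout.

**(H1)** The orbit $\gamma$ is hyperbolically stable, and currents change its frequency. That is, $\langle Z\cdot I(\gamma)\rangle\neq0$, where $Z$ is the periodic solution of $Z'=-A^{\mathsf T}Z$ with $Z\cdot\gamma'=1$. We choose the unit of current so that this average is $1$.

Define $\nu$ and $\beta$ by
$$\langle Z\cdot H(\gamma,\gamma(\cdot+s))\rangle=\nu s+\beta s^2+O(s^3).\tag{2}$$

**(H2)** We have $\nu>0$. For every complex $\mu\ne0$ with $|\mu-1|\le1$, all Floquet multipliers of $Y'=(A-\mu B)Y$ lie inside the unit circle.

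**(H3)** We have $\beta\ne0$. Put $\kappa=2\beta/\nu$.

Condition (H2) is the master stability condition [14] for identical cells, imposed on a disc. If $\nu>0$, it holds after multiplying $H$ by any small enough $g>0$. Indeed, the leading exponent is then $-g\nu\mu+O(g^2|\mu|^2)$, and $\operatorname{Re}\mu\ge|\mu|^2/2$ on the disc. This covers conductance-based neurons with $\nu>0$ and weak gap junctions.

*Quadratic integrate-and-fire neuron.–* We replace the instantaneous reset of [4] by a smooth refractory downstroke. Let $V$ be any smooth $T$-periodic waveform that, on $[0,T_0]$, solves $V'=V^2+\bar\eta$ from $-V_r$ to $V_p$, with $\bar\eta>0$. Let $\chi\in[0,1]$ be a smooth gate, supported in $(0,T_0)$ and equal to $1$ outside two short end intervals. The model is
$$\dot X_j=1+\frac{\chi(X_j)}{V'(X_j)}\Big[\eta_j+g\sum_kc_{jk}\big(V(X_k)-V(X_j)\big)\Big].$$
Where $\chi=1$, the voltage $V(X_j)$ obeys the usual QIF equation with gap junctions.

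Here $A=0$, $Z=1$ and $B=g\chi$. Thus $\nu=g\langle\chi\rangle$, the multiplier is $e^{-\mu\nu T}$, and (H1) and (H2) hold for **every** $g>0$. Since $V''=2VV'$ on $[0,T_0]$,
$$\beta=g\langle\chi V\rangle\longrightarrow\frac{g}{2T}\ln\frac{V_p^2+\bar\eta}{V_r^2+\bar\eta}$$
as the end intervals shrink. So (H3) holds if $a\ne1$ and these intervals are short enough. For large peaks the right side approaches $(g/T)\ln a$, which is the virtual synaptic current of [4].

*Locking and input resistance.–* A **$\delta$-locked state** is a solution of (1) of the form
$$X_j(t)=U_j\big((1+\omega)t+\phi_j\big),\qquad U_j=\gamma+w_j,$$
where $w_j$ is $T$-periodic, $\langle Z\cdot w_j\rangle=0$, and
$$|\omega|\le\delta,\qquad\|w_j\|_{C^1}\le\delta,\qquad|\phi_k-\phi_j|\le\delta\quad(j\sim k).\tag{3}$$
Distant cells may be many periods apart. The $\phi_j$ are real numbers, so waves that wind around a cycle of the graph are excluded. **Stable** means locally orbitally asymptotically stable.

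The matrix $P=1+\Delta$ is symmetric and stochastic. For $m>0$ define
$$G_m=(m-\Delta)^{-1}=\sum_{l\ge0}\frac{P^l}{(1+m)^{l+1}},\qquad\mathcal R(m)=\min_jG_m(j,j).$$
If every cell leaks to ground with conductance $m$, then $G_m(j,j)$ is the input resistance of cell $j$.

**Theorem 1.** *Assume (H1)–(H3). There are $\delta_0,K>0$, depending only on $F,I,H,\gamma$ and $c_0$, such that the following holds for every network, all $0<\epsilon\le\delta\le\delta_0$, and all currents $|\eta_j|\le\epsilon$.*

*(a) Up to time shifts there is at most one $\delta$-locked state. Its frequency satisfies*
$$\big|\kappa\omega-\lambda_{\max}(\nu\Delta+\kappa\operatorname{diag}\eta)\big|\le K\delta\epsilon .$$

*(b) If $\mathcal R(\epsilon)\ge K/\delta$, a $\delta$-locked state exists.*

*(c) If $\mathcal R(\delta)\ge K$, any $\delta$-locked state is stable.*

Condition (H3) cannot be dropped from (b). The Kuramoto model satisfies (H1) and (H2). On a chain whose two halves have currents $\pm\epsilon$, summing its equations over one half shows that locking requires $N\epsilon\le2$.

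A family of networks **locks** if, for every $\delta>0$, there is one $\epsilon>0$ such that every network of the family has a $\delta$-locked state for all currents $|\eta_j|\le\epsilon$. It **locks stably** if these states can also be taken stable.

A **limit** of the family is a rooted weighted graph, possibly infinite, obtained from a sequence of rooted members whose balls of each radius are eventually isomorphic, with converging conductances. Every sequence has a convergent subsequence. A function $h$ is harmonic if $\Delta h=0$.

**Theorem 2.** *Assume (H1)–(H3), and consider a family of networks.*

*(a) If $\mathcal R(m)\to\infty$ as $m\to0$, uniformly over the family, then the family locks stably.*

*(b) If the family locks, every bounded harmonic function on each of its limits is constant.*

*(c) A family of planar networks locks if and only if $\mathcal R(m)\to\infty$ uniformly as $m\to0$.*

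For example, complete binary trees do not lock. Neither do equally weighted regular graphs of degree at least three and growing girth.

**Theorem 3.** *Assume (H1)–(H3).*

*(a) Suppose all balls of radius $R\ge1$ in a family contain at most $K_VR^2$ cells. Then the family locks stably, with $\delta=O(1/\ln(1/\epsilon))$. This includes all finite connected subgraphs of $\mathbb Z^2$.*

*(b) Suppose a family satisfies a uniform Harnack inequality: any $h\ge0$ that is harmonic on a ball of radius $2R$ has $\max h\le K_H\min h$ on the concentric ball of radius $R$. Then the family locks stably. This includes all boxes in $\mathbb Z^d$ with arbitrary conductances in $[c_0,1/(2d)]$.*

*(c) Let $d\ge2$ and $p_c(d)<p<1$, where $p_c$ is the bond percolation threshold. Keep each edge of $\{1,\dots,L\}^d$ independently with probability $p$ and conductance $1/(2d)$, and take the largest cluster. Independently, let $\eta_j/\epsilon$ be i.i.d. with a fixed law on $[-1,1]$ that takes both signs. There is $c>0$ such that, for each small enough $\epsilon>0$, with probability tending to one as $L\to\infty$, no $\delta$-locked state exists for*
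$$\delta=c/\ln(1/\epsilon)\quad(d=2),\qquad\qquad\delta=c\quad(d\ge3).$$

*Theoretical analysis.–* Constants $C$ and $O(\cdot)$ never depend on the network. We take $\epsilon\le\delta\le\delta_0$ and decrease $\delta_0$ finitely many times. Norms of vectors are maximum norms. Write $\phi_{jk}=\phi_k-\phi_j$.

Let $\mathsf C$ be the space of continuous $T$-periodic functions, and let $\mathsf W$ be the space of $C^1$ ones with $\langle Z\cdot w\rangle=0$. Inserting the locked form in (1) gives
$$\mathcal M(q,w)=\mathcal N(\phi,\omega,w)\tag{4}$$
with $q=\Delta\phi$, where
$$\mathcal M_j(q,w)=w_j'-Aw_j-B(\Delta w)_j-q_jB\gamma',$$
$$\begin{aligned}\mathcal N_j={}&-\omega U_j'+\eta_jI(U_j)+F(U_j)-F(\gamma)-Aw_j\\&+\sum_kc_{jk}\big[H(U_j,U_k(\cdot+\phi_{jk}))-B(\phi_{jk}\gamma'+w_k-w_j)\big].\end{aligned}$$
It is useful to regard $q$ as an independent unknown.

On the convex set (3), $\mathcal N$ is a $C^1$ map into $\mathsf C^N$, with $\partial_\omega\mathcal N_j=-\gamma'+O(\delta)$. Its derivatives $\mathcal N_w$ and $\mathcal N_\phi$ couple only equal or neighboring cells and have entries $O(\delta)$, and $\mathcal N_\phi\mathbf 1=0$. These bounds follow from $D_1H(\gamma,\gamma)=-B$ and $\|z(\cdot+s)-z\|_{C^0}\le|s|\,\|z\|_{C^1}$.

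To invert $\mathcal M$, replace $-\Delta$ by a complex number $\mu$:
$$\mathcal M_\mu(q,w)=w'-Aw+\mu Bw-qB\gamma'.$$
This operator from $\mathbb C\times\mathsf W$ to $\mathsf C$ is Fredholm of index zero. It is injective for $|\mu-1|\le1$:

- If $\mu\ne0$, a kernel element gives a periodic solution $w-q\gamma'/\mu$ of the equation in (H2). This solution vanishes, and pairing it with $Z$ gives $q=0$, hence $w=0$.
- If $\mu=0$, pairing the equation with $Z$ gives $\nu q=0$. Then $w$ is a multiple of $\gamma'$, so $w=0$.

Hence $\mathcal M_\mu^{-1}=\sum_l(1-\mu)^lR_l$ converges for $|\mu-1|\le1+2\alpha$, for some $\alpha\in(0,1]$. On every network, therefore,
$$\mathcal M^{-1}=\sum_lP^l\otimes R_l .$$
Polynomial expansions of this kind are a standard way to localize inverses [15].

For a block matrix, write $[\mathcal T]\le s$ if
$$\|\mathcal T_{jk}\|\le\sum_la_l(P^l)_{jk}\quad\text{for some }a_l\ge0\text{ with }\sum_la_l(1+\alpha)^l\le s .$$
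Such bounds add under sums and multiply under products, and they imply $\|\mathcal T_{jk}\|\le2sG_\alpha(j,k)$. We have $[\mathcal M^{-1}]\le C$ and $[\mathcal N_w],[\mathcal N_\phi]\le C\delta$. A Neumann series gives
$$[(\mathcal M-\mathcal N_w)^{-1}-\mathcal M^{-1}]\le C\delta.\tag{5}$$
The same bounds hold for averages of the derivatives along segments in (3).

Put $Q=Q(\phi)$ and
$$\zeta=G_\alpha(Q+|\eta|).$$
Then $Q\le2\zeta$ and $\zeta=O(\delta)$. Since $P\zeta\le2\zeta$, the values of $\zeta$ at neighboring cells are comparable.

**Lemma 1.** *Suppose (3) and (4) hold, with any $q$, and let $y_j=\langle Z\cdot Bw_j\rangle/\nu$. Then $\|w_j\|_{C^1}\le C(|\omega|+\zeta_j)$, and at every cell*
$$\nu(q+\Delta y)+2\beta Q=\omega-\eta+O(\delta)(|\omega|+\zeta).\tag{6}$$

*Proof.* Write $\mathcal N(\phi,\omega,w)=\mathcal N(\phi,\omega,0)+\bar{\mathcal N}_ww$, with an averaged derivative. The first term is $O(|\omega|+|\eta_j|+Q_j)$ at cell $j$, so (5) gives the bound on $w$. Now pair (4) with $Z$, and use (2) and $\langle Z\cdot(w_j'-Aw_j)\rangle=0$. ∎

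*Two exact inequalities.–* The error in (6) is nonlocal and has no sign, so (6) has no evident maximum principle. We absorb the error by adding a small multiple of $\zeta$ to the phase before exponentiating.

**Lemma 2.** *For a $\delta$-locked state, let $\theta=C_1\delta$ with a suitable constant $C_1$, and set*
$$\psi=\kappa(\phi+y),\qquad\psi^\pm=\psi\pm\theta\kappa^2\zeta,\qquad u^\pm=e^{(1\pm\theta)\psi^\pm}.$$
*Then at every cell*
$$\pm\Big[\nu\frac{(\Delta u^\pm)_j}{u^\pm_j}-\kappa(\omega-\eta_j)\Big]\ge-C\delta\,(|\omega|+|\eta_j|).\tag{7}$$
*Moreover, with $\phi_*=\max_{j\sim k}|\phi_{jk}|$,*
$$|\omega|\le C\epsilon,\qquad\|w_j\|_{C^1}+|\psi_j^\pm-\kappa\phi_j|\le C(\epsilon+\phi_*^2).\tag{8}$$

*Proof.* First allow any $\theta\in[0,\frac12]$. Let $e$ stand for any term that is $O(\delta)(|\omega|+\zeta)$ uniformly in $\theta$. For neighbors,
$$\psi_k^\pm-\psi_j^\pm=\kappa\phi_{jk}+O(|\omega|+\zeta_j).$$
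Expanding the exponential gives
$$\Delta u^\pm/u^\pm=(1\pm\theta)\big[\Delta\psi^\pm+(1\pm\theta)\kappa^2Q\big]+e .$$
By (6), $\Delta\psi=-\kappa^2Q+\kappa(\omega-\eta)/\nu+e$. Also $\Delta\zeta=\alpha\zeta-Q-|\eta|$. The terms in $Q$ cancel, leaving
$$\Delta u^\pm/u^\pm=(1\pm\theta)\Big[\frac\kappa\nu(\omega-\eta)\pm\theta\kappa^2(\alpha\zeta-|\eta|)\Big]+e .$$
For $C_1$ large, the term $\theta\kappa^2\alpha\zeta$ dominates the part of $e$ that contains $\zeta$. This proves (7).

Evaluate (7) at a maximum of $u^+$ and at a minimum of $u^-$. This gives $|\omega|\le\epsilon+C\delta(|\omega|+\epsilon)$, so $|\omega|\le C\epsilon$. The rest of (8) follows from Lemma 1 and $\zeta\le C(\epsilon+\phi_*^2)$. ∎

Multiply (7) by $u^\pm$ and take the scalar product with the positive leading eigenvector of $\nu\Delta+\kappa\operatorname{diag}\eta$. This proves the frequency formula in Theorem 1(a).

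We next relate such inequalities to resistance. The Dirichlet principle reads
$$\frac1{G_m(j,j)}=\min_{x_j=1}\sum_k\big(Q_k(x)+mx_k^2\big).\tag{9}$$
It shows that $\mathcal R$ is decreasing and that $\mathcal R(Cm)\ge\mathcal R(m)/C$ for $C\ge1$. Also $mG_m\mathbf1=\mathbf1$, so $\mathcal R(m)\le1/m$.

**Lemma 3.** *If $u>0$, $\Delta u\le mu$ and $\mathcal R(m)\ge2/c_0$, then $|\ln(u_k/u_j)|\le2/(c_0\mathcal R(m))$ for $j\sim k$.*

*Proof.* Let $h=G_m(\cdot,j)/G_m(j,j)$. The maximum principle gives $h\le1$ and $u\ge u_jh$. The equation for $h$ at $j$ gives
$$\sum_kc_{jk}(1-h_k)=\frac1{G_m(j,j)}-m\le\frac1{\mathcal R(m)}.$$
Hence $u_k/u_j\ge1-1/(c_0\mathcal R(m))$. Exchange $j$ and $k$ for the opposite bound. ∎

*Uniqueness and existence.–* The linearized equations contain long-range couplings of both signs. We control them with a weighted energy. For $\rho>0$ put
$$(x,x')_\rho=\sum_j\rho_j\bar x_jx_j',\qquad\mathcal E(x)=\sum_j\rho_jQ_j(x).$$

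**Lemma 4.** *Let $E$ be a real matrix with $E\mathbf1=0$ and $[E]\le C\delta$. There is $\rho>0$ with $(\Delta+E^{\mathsf T})\rho=0$ and $|\Delta\rho|\le C_0\delta\rho$. For complex $x$ and any matrix with $[\mathcal T]\le s$,*
$$\sum_{j,k}\rho_j|\mathcal T_{jk}|\,|x_k-x_j|^2\le Cs\,\mathcal E(x),\tag{10}$$
$$\operatorname{Re}\,(x,(\Delta+E)x)_\rho\le-\tfrac12\mathcal E(x).\tag{11}$$

*Proof.* The probability vectors with $\Delta\rho\le\alpha\rho/2$ form a nonempty compact convex set. They are strictly positive by connectedness. They satisfy $P^l\rho\le(1+\alpha/2)^l\rho$, so $W_j=(E^{\mathsf T}\rho)_j/\rho_j$ is $O(\delta)$.

Map $\rho$ to the normalized positive leading eigenvector $\rho'$ of $\Delta+\operatorname{diag}W$. Its eigenvalue is $O(\delta)$, so $|\Delta\rho'|\le C_0\delta\rho'$ and $\rho'$ lies in the same set. Brouwer's theorem gives a fixed point, for which $(\Delta+E^{\mathsf T})\rho=\lambda\rho$. Summing over cells gives $\lambda=0$.

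Cauchy–Schwarz along a path of $l$ steps of the Markov chain $P$ gives
$$\sum_{j,k}\rho_j(P^l)_{jk}|x_k-x_j|^2\le2l\sum_{i<l}\sum_j(P^i\rho)_jQ_j(x)\le2l^2(1+\alpha/2)^l\mathcal E(x).$$
This proves (10). Finally, $\Delta+E$ has zero row sums and left null vector $\rho$. So the left side of (11) equals
$$-\tfrac12\sum_{j,k}\rho_j(\Delta+E)_{jk}|x_k-x_j|^2,$$
and (10) absorbs the contribution of $E$. ∎

**Lemma 5.** *Suppose $(x,\varpi,z)\in\mathbb R^N\times\mathbb R\times\mathsf W^N$ satisfies*
$$\mathcal M(\Delta x,z)=\mathcal N_wz+\mathcal N_\phi x-\varpi(\gamma'+O(\delta)),\tag{12}$$
*where the derivatives may be averaged. Then $\varpi=0$, $z=0$, and $x$ is constant.*

*Proof.* Apply $(\mathcal M-\mathcal N_w)^{-1}$ and take the first component. The result is $(\Delta+E)x=\varpi b$, with $E$ as in Lemma 4. Pairing with $Z$ shows that $\mathcal M_0^{-1}(-\gamma')$ has first component $1/\nu$. So (5) gives $b_j=1/\nu+O(\delta)>0$.

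Pairing with $\rho$ gives $\varpi=0$. Then $x$ is constant by (11), and (12) gives $z=0$. ∎

The difference of two $\delta$-locked states satisfies (12). This completes Theorem 1(a).

**Lemma 6.** *Fix a network. Suppose that, for all currents bounded by $\epsilon$, every $\delta_0$-locked state is $(\delta_0/2)$-locked. Then a $\delta_0$-locked state exists for all such currents.*

*Proof.* Fix $\phi_1=0$. Consider the set of $t\in[0,1]$ for which the currents $t\eta$ admit a $\delta_0$-locked state. It contains $0$. It is closed by the Arzelà–Ascoli theorem, since (1) bounds $w''$.

The derivative of $\mathcal M(\Delta\phi,w)-\mathcal N$ with respect to $(\phi,\omega,w)$ differs from the isomorphism $\mathcal M-\mathcal N_w$ only on an $N$-dimensional factor. It therefore has index zero, and it is injective by Lemma 5. The states lie in the interior of (3), so the implicit function theorem shows that the set is open. Hence it contains $1$. ∎

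Now suppose $\mathcal R(\epsilon)\ge K/\delta$, and consider any $\delta_0$-locked state. By Lemma 2, $\Delta u^-\le C\epsilon u^-$. Lemma 3 and (8) give
$$\phi_*\le C/\mathcal R(\epsilon)+C(\epsilon+\phi_*^2).$$
Since $\phi_*\le\delta_0$ and $\epsilon\le1/\mathcal R(\epsilon)$, the state is $(C/\mathcal R(\epsilon))$-locked. For $K$ large it is $(\delta/2)$-locked, and Lemma 6 proves Theorem 1(b).

*Stability.–* Neighboring values of the weight $\rho$ must be close for the next argument.

**Lemma 7.** *There is $\sigma>0$ with the following property. If every $\rho>0$ with $|\Delta\rho|\le C_0\delta\rho$ satisfies $|\rho_k/\rho_j-1|\le\sigma$ for $j\sim k$, then any $\delta$-locked state is stable.*

*Proof.* A Floquet multiplier of modulus at least one gives a solution $e^{\lambda t}Y_j((1+\omega)t+\phi_j)$ of the linearized system. Here $Y\neq0$ is $T$-periodic, $0\le\operatorname{Re}\lambda\le C$, $|\operatorname{Im}\lambda|\le3\pi/(2T)$, and
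$$Y'+\lambda Y-AY-B\Delta Y=\mathcal N_wY,\tag{13}$$
with $\mathcal N_w$ acting on all $C^1$ functions by the same formula.

Fix a small $\lambda_0>0$. For $|\lambda|\ge\lambda_0$ in this range, (H1) and (H2) show that $\partial_t+\lambda-A+\mu B$ is invertible for all $|\mu-1|\le1$. Compactness and the expansion in powers of $P$ bound the inverse of the left side of (13) by a constant $C(\lambda_0)$. For $\delta_0$ small, this forces $Y=0$. So $|\lambda|<\lambda_0$. The constants below do not depend on $\lambda_0$.

Write $Y_j=x_jU_j'+z_j$ with $z_j\in\mathsf W$. Since $U'$ solves (13) with $\lambda=0$,
$$\mathcal M(\Delta x,z)=(\mathcal N_w-\lambda)z+\mathcal N_\phi x-\lambda xU'.$$
Eliminate $z$ by a Neumann series. This shows that $x\ne0$ and
$$(\Delta+E)x=\lambda\mathcal Hx,\qquad[\mathcal H]\le C,\qquad\mathcal H\mathbf1=b+O(|\lambda|),$$
with $E$ and $b$ real and as in Lemma 5.

Take $\rho$ from Lemma 4, normalize $(x,x)_\rho=1$, and put $e=\mathcal E(x)^{1/2}$. By (10) and Cauchy–Schwarz,
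$$(x,(\Delta+E)x)_\rho=\lambda\big[\bar b+O(|\lambda|+e)\big],\qquad\bar b=\sum_j\rho_jb_j|x_j|^2\ge\frac1{2\nu}.\tag{14}$$
Take real parts and use (11) and $\operatorname{Re}\lambda\ge0$. This gives $e^2\le C|\lambda|(|\lambda|+e)$, so $e\le C|\lambda|$.

On the other hand, summation by parts gives
$$(x,\Delta x)_\rho=-e^2+\tfrac12\sum_{j,k}c_{jk}(\rho_j-\rho_k)\bar x_j(x_k-x_j)=-e^2+O(\sigma e),$$
and (10) gives $(x,Ex)_\rho=O(\delta e)$. Hence (14) implies
$$|\lambda|\le C|\lambda|(\lambda_0+\sigma+\delta).$$
Choose $\lambda_0$ and $\sigma$ small, and then $\delta_0$. It follows that $\lambda=0$.

By Lemma 5, the only eigenvectors for $\lambda=0$ are multiples of $U'$. A generalized eigenvector would solve (12) with $\varpi=1$, which is impossible. Thus the multiplier $1$ is simple and all others lie inside the unit circle. ∎

Lemmas 3 and 7 prove Theorem 1(c). For Theorem 2(a), decrease $\delta$ until $\mathcal R(\delta)\ge K$ throughout the family, and then choose $\epsilon\le\delta$ with $\mathcal R(\epsilon)\ge K/\delta$.

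*Networks that cannot lock.–* To prove necessity, we construct locked states whose currents tend to zero while their lags need not.

**Lemma 8.** *Let $\tau$ be small, $0<m\le\tau$, and $\|h\|\le1$. On any network there are currents with $\|\eta\|\le3\nu m\tau$ and a $4\tau$-locked state with*
$$\|\phi-\tau\,mG_mh\|\le C\tau^{3/2}.$$

*Proof.* Consider the compact convex set
$$\mathcal S=\{\phi:\ \|\phi\|\le2\tau,\ \ \|G_mQ(\phi)\|\le\tau^{3/2}\}.$$
For $\phi\in\mathcal S$ take $\omega=0$ and $\eta=\nu m(\tau h-\phi)$.

On the ball of radius $\tau$ in $\mathsf W^N$, the second component of $w\mapsto\mathcal M^{-1}\mathcal N(\phi,0,w)$ has Lipschitz constant $O(\tau)$ and sends $0$ to $O(\tau^2)$. Its fixed point gives a solution $(q,w)$ of (4) that depends continuously on $\phi$. By Lemma 1,
$$f:=m\phi-q=m\tau h+\Delta y+O(Q+\tau\zeta),$$
and $|y|+|\Delta y|\le C\zeta\le C\tau^2$. Since $G_m$ and $G_\alpha$ commute, $\|G_m\zeta\|\le C\tau$.

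Set $\hat\phi=G_mf$. Using $G_m\Delta y=mG_my-y$, we obtain
$$\|\hat\phi-\tau\,mG_mh\|\le C\tau^{3/2},\qquad\|G_m|f|\,\|\le C\tau.$$
In particular $\|\hat\phi\|\le2\tau$. Apply $G_m$ to the identity
$$(m-\Delta)\hat\phi^2=2\hat\phi f-m\hat\phi^2-2Q(\hat\phi).$$
This gives $\|G_mQ(\hat\phi)\|\le C\tau^2\le\tau^{3/2}$, so $\hat\phi\in\mathcal S$.

By Brouwer's theorem, $\phi\mapsto\hat\phi$ has a fixed point. There $q=\Delta\phi$, so we have a locked state. ∎

*Proof of Theorem 2(b).* Suppose the family locks, and fix a small $\tau$. For $m$ small enough, uniformly over the family and over $h$, the currents of Lemma 8 admit a $\tau^2$-locked state. By uniqueness it is the state constructed there. Therefore
$$|(mG_mh)_k-(mG_mh)_j|\le C\sqrt\tau\qquad(j\sim k,\ \|h\|\le1).$$
For fixed $m$ the series defining $G_m$ converges uniformly, so this inequality passes to every limit. If $h$ is bounded and harmonic there, then $mG_mh=h$. Letting $\tau\to0$ shows that $h$ is constant. ∎

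*Proof of Theorem 2(c).* Sufficiency is part (a). Conversely, suppose the divergence is not uniform. Then there are rooted networks and $m_i\to0$ with $G_{m_i}(o_i,o_i)\le M$. By monotonicity in $m$, any limit has $G_m(o,o)\le M$ for all $m>0$. Its random walk is therefore transient. It is planar, since all its finite subgraphs are.

Benjamini and Schramm [16] proved that every transient planar graph of bounded degree carries a nonconstant bounded harmonic function of finite Dirichlet energy. The existence of such a function is unaffected by changing the conductances by bounded factors [17, Ch. 9]. By (b), the family does not lock. ∎

*Sheets and three-dimensional tissue.–* We now prove Theorem 3.

*Part (a).* In (9) take
$$x_k=\Big(1-\frac{\ln(1+\operatorname{dist}(j,k))}{\ln(1+R)}\Big)_+,\qquad R=m^{-1/4}.$$
Summing over dyadic annuli gives $\sum_kQ_k(x)\le CK_V/\ln R$. Also $m\sum_kx_k^2\le K_V\sqrt m$. Hence $\mathcal R(m)$ is at least a constant times $\ln(1/m)$, and Theorem 1 applies.

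*Part (b).* The Harnack inequality passes to limits, because solutions of a finite Dirichlet problem depend continuously on the conductances. Applying it to $h-\inf h$ shows that positive harmonic functions on limits are constant. By compactness, the hypothesis of Lemma 7 then holds throughout the family for small $\delta$.

By (8) and Lemma 6, it remains to show that the lags of $\delta_0$-locked states tend to zero uniformly as $\epsilon\to0$. Suppose they do not. Root the networks at an offending edge, normalize $\phi$ to vanish at the root, and pass to a limit. There $0<\phi_*\le\delta_0$, with $\phi_*$ now a supremum, and
$$\Delta u^+\ge0\ge\Delta u^-,\qquad|\psi^\pm-\kappa\phi|\le C\zeta\le C\phi_*^2 .$$

We first show that $\psi$ is bounded, and for this we may assume the limit is infinite. Let $M(R)$ be the supremum of $|\psi_k-\psi_j|$ over pairs at distance at most $R$. It is finite, and $M(2R+1)\le3M(R)$.

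Fix $j$ and shift $\psi$ so that $\psi_j=0$. Within distance $2R+1$ of $j$,
$$|\ln u^\pm-\psi|\le t:=3\theta M(R)+1.$$
Let $h$ be harmonic on the ball of radius $2R$ around $j$ and equal to $e^\psi$ outside. The maximum principle gives $u^+\le e^th$ and $u^-\ge e^{-t}h$ on that ball, so $|\psi-\ln h|\le2t$. Applying the Harnack inequality and taking the supremum over $j$ gives
$$M(R)\le\ln K_H+4+12\theta M(R).$$
We may assume $\theta\le1/24$, so $\psi$ is bounded.

Now $P^lu^-$ decreases to a harmonic function, which must be the constant $\inf u^-$. Likewise $P^lu^+$ increases to $\sup u^+$. Thus
$$P^l\big[(u^--\inf u^-)+(\sup u^+-u^+)\big]\to0,$$
so there are cells where both nonnegative terms are arbitrarily small. It follows that
$$\sup\psi^+-\inf\psi^-\le\sup(\psi^+-\psi^-)\le C\phi_*^2 .$$
This gives $\phi_*\le C\phi_*^2$, a contradiction for small $\delta_0$.

Finally, $\mathbb Z^d$ with conductances bounded above and below satisfies the Harnack inequality, with a constant depending only on $d$ and those bounds [18]. Boxes inherit it by reflection in their faces.

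*Part (c).* Choose $s>0$, proportional to $\epsilon$, such that $\kappa\eta_j\ge s$ and $\kappa\eta_j\le-s$ both have positive probability. Call a cube of side $\ell$ *pendant* if all its internal edges are present and it is joined to the rest of the cluster by a single edge at a corner.

For fixed $\ell$, with probability tending to one, the largest cluster contains pendant cubes $\Lambda_\pm$ on which $\pm\kappa\eta_j\ge s$. Indeed, modifying finitely many edges shows that each pattern occurs in the infinite cluster with positive probability. By the ergodic theorem it occurs with positive density. The largest cluster in the box differs from the trace of the infinite cluster by $o(L^d)$ sites in probability [19].

Suppose a $\delta$-locked state exists, with $\epsilon\le\delta\le\delta_0$. We have
$$\sum_{j\in\Lambda_+}\frac{(\Delta u^-)_j}{u^-_j}\ge-1,$$
because each internal edge contributes a positive multiple of $x+1/x-2\ge0$. If $\kappa\omega\le0$, then (7) bounds every term of this sum above by $-m$, where $m=s/(2\nu)$. That is impossible once $m\ell^d>1$. Hence $\kappa\omega>0$.

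On $\Lambda_-$, (7) now gives $\Delta u^+\ge mu^+$. Let $\Delta^\Lambda$ and $G_m^\Lambda$ refer to this cube alone, and let $o$ be the attached corner. The values of $\ln u^+$ at the two ends of the attaching edge differ by $O(\delta)$, so
$$(m-\Delta^\Lambda)u^+\le C\delta\,u_o^+\mathbf 1_{\{o\}}.$$
Applying $G^\Lambda_m$ and evaluating at $o$ gives
$$1\le C\delta\,G_m^\Lambda(o,o).\tag{15}$$
By reflection, as $\ell\to\infty$ the last factor tends to a sum of $2^d$ values of $G_m$ on $\mathbb Z^d$. This sum is $O(\ln(1/m))$ for $d=2$ and bounded for $d\ge3$. For $c$ small and $\ell$ large, (15) excludes the stated values of $\delta$. ∎

*Conclusions.–* The coefficient that appears in [4] as a virtual chemical synapse allows locally coupled, weakly heterogeneous neurons to share one frequency in arbitrarily large networks. Under (H1)–(H3), small-lag locking on planar networks is decided exactly by the input resistance. Inequality (15) shows the mechanism: a small lag across one junction can entrain a region only if that region presents a high resistance. This resembles the source–sink balance known from cardiac pacemaking [20]. Two-dimensional regions always meet the requirement at small enough heterogeneity, and three-dimensional ones need not.

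Several questions remain open. The stability proved here is local, with no size-independent estimate of the basin. The negative results do not exclude states with large lags or with winding. For nonplanar networks there is a gap between our necessary and sufficient conditions. Finally, the proofs do not cover the instantaneous reset itself, and they do not decide whether higher-order terms can lock symmetric spikes at finite coupling.
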